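# A short proof that lazy capacity provisioning is 3-competitive

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data center can save energy by turning servers off when load is low, but it pays to turn them on again. Lin, Wierman, Andrew and Thereska proposed an online algorithm for this tradeoff, Lazy Capacity Provisioning. They proved that, for non-negative convex operating costs, it exceeds the optimal cost by at most twice the optimum's switching cost, and that the resulting competitive ratio of 3 is tight for every finite prediction window. We give a short, self-contained proof of both statements. Like the original, it presupposes that the greatest minimizers defining the algorithm and the optimum exist. It uses no duality, no recurrence for the offline optimum and no division of time into segments. Tightness follows from a piecewise linear example, without calculus.**

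## I. Introduction

An idle server draws a large share of its peak power, so operators would like the number of active servers to follow demand. Waking a server is also costly, and future demand is unknown. Lin, Wierman, Andrew and Thereska [1] modeled this "right-sizing" problem as online convex optimization with a switching cost. Their algorithm, Lazy Capacity Provisioning with prediction window $w$, or LCP($w$), computes an interval in each timeslot and moves only as far as it must to enter that interval. Their main theorem [1, Theorem 3] shows that its competitive ratio is exactly 3.

The algorithm is much simpler than its analysis. The proof in [1] derives a backward recurrence for the offline optimum from Lagrangian duality. It uses the recurrence to cut time into segments on which the algorithm and the optimum are monotone in the same direction, and then compares them on each segment. The later analysis of the integer version by Albers and Quedenfeld [2] also works segment by segment.

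This paper proves the whole theorem of [1] without that structure. There are three simplifications.

First, we charge the algorithm's excess operating cost to *its own* movement. Every schedule that stays in the intervals, lazy or not, has operating cost at most the optimal total cost plus its own switching cost. The proof is one convex combination and one telescoping sum.

Second, we need only one structural fact about the optimum: it also stays in the intervals (Section III). A lazy schedule moves no more than any other schedule in the intervals, and the upper bound follows (Section IV).

Third, we prove tightness with an instance whose optimal cost is $n$ and on which LCP($w$) pays at least $3n-2w-2$. One count covers every $w$.

## II. Model formulation

### A. General model

An instance consists of $\beta>0$, a horizon $T$, and convex functions $g_1,\dots,g_{T-1}:[0,\infty)\to[0,\infty]$, each finite somewhere. Schedules start and end with no active servers. We encode the final condition by setting $g_T(0)=0$ and $g_T(x)=\infty$ for $x>0$.

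Vectors are non-negative and are written in capitals, with entries in lower case. Entry $0$ is always $0$. The cost of moving from $a$ to $b$ is
$$d(a,b)=\beta(b-a)^+ .$$
It satisfies the triangle inequality $d(a,c)\le d(a,b)+d(b,c)$, with equality when $b$ lies between $a$ and $c$. The first $\tau$ slots of $Y$ cost
$$C_\tau(Y)=\sum_{t=1}^{\tau}g_t(y_t)+\sum_{t=1}^{\tau}d(y_{t-1},y_t).$$
For $\tau=T$, these two sums are the operating cost $cost_o(Y)$ and the switching cost $cost_s(Y)$. The offline problem is
$$\text{minimize}\quad cost(Y)=C_T(Y). \tag{1}$$
An online algorithm with window $w\ge0$ chooses $x_t$ knowing the functions up to time $t+w$. It is $c$-competitive if its cost never exceeds $c$ times the minimum in (1).

As in [1], ties are broken by taking the entrywise greatest solution, and $X^*$ denotes the greatest solution of (1). The definitions of $X^*$ and LCP($w$) presuppose that such solutions exist, and we assume nothing more. They do exist if each $g_t$ is lower semicontinuous and tends to infinity with $x$ (Appendix A). Section VI shows how to drop the growth condition.

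### B. A special case

If a load $\lambda_t$ is shared equally among servers with a common convex cost $f$, then $g_t(x)=xf(\lambda_t/x)$. Unit capacity is imposed by setting $f(z)=\infty$ for $z>1$. In that case $g_t(0)$ is $0$ if $\lambda_t=0$ and $\infty$ otherwise. Our tight instance has this form.

## III. The optimal offline solution

Two problems that use only $g_1,\dots,g_\tau$ bound the optimum from either side. For $1\le\tau\le T$, let $L^\tau$ be the greatest solution of
$$\text{minimize}\quad C_\tau(Y), \tag{2}$$
which charges for turning servers on. Let $U^\tau$ be the greatest solution of
$$\text{minimize}\quad D_\tau(Y)=\sum_{t=1}^{\tau}g_t(y_t)+\sum_{t=1}^{\tau}d(y_t,y_{t-1}), \tag{3}$$
which charges for turning them off.

**Lemma 1.** *For $1\le\tau\le T$, we have $L^\tau\le(x_1^*,\dots,x_\tau^*)\le U^\tau$ entrywise.*

These bounds are due to [1], and Appendix A gives a direct proof. All three vectors solve a problem of the form
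$$P_\tau(z):\qquad\text{minimize}\quad C_\tau(Y)+d(y_\tau,z),$$
and the greatest solution of $P_\tau(z)$ is non-decreasing in the endpoint $z\ge0$.

## IV. Lazy capacity provisioning

At time $t$, put $\tau=\min(t+w,T)$, and let $\ell_t$ and $u_t$ be the $t$-th entries of $L^\tau$ and $U^\tau$. Lemma 1 gives $\ell_t\le x_t^*\le u_t$. Note also that $\ell_T=u_T=0$.

**Algorithm 1 (LCP($w$) [1]).** *Start from $x_0=0$. For $t=1,\dots,T$, let $x_t$ be the point of $[\ell_t,u_t]$ nearest to $x_{t-1}$.*

**Theorem 1 ([1, Theorem 3]).** *Let $w\ge0$ be an integer. On every instance for which the greatest solutions above exist, the schedule $X$ of LCP($w$) satisfies*
$$cost(X)\le cost(X^*)+2\,cost_s(X^*). \tag{4}$$
*In particular, LCP($w$) is 3-competitive. Moreover, for every $\epsilon>0$ there is an instance with $g_t(x)=xf(\lambda_t/x)$ for $t<T$ on which $cost(X)>(3-\epsilon)\,cost(X^*)$.*

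The proof is in Appendix B. The upper bound combines two inequalities,
$$cost_s(X)\le cost_s(X^*)\qquad\text{and}\qquad cost_o(X)\le cost(X^*)+cost_s(X).$$
The first uses laziness but not convexity. The second uses convexity but not laziness. Neither depends on when $X$ and $X^*$ meet or on whether they move in the same direction.

## V. Related work

The two earlier proofs of the upper bound that we know of are [1] and, for integer schedules, [2]. From [1] we keep the separate treatment of switching and operating costs, the problems $P_\tau(z)$ and their monotonicity, and the idea of telescoping optimal prefix costs. In [1] and [2], the telescoping is done within each segment and the remainder is charged to the optimum's movement. Charging it to the schedule's own movement gives an inequality that holds in every slot. This removes the need for the dual program, the backward recurrence [1, Theorem 2 and Corollary 2] and the segment lemma [1, Lemma 5].

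A bound of the form (4) was obtained earlier for two-state task systems by Azar, Feige and Nath [3]. They showed that a version of the work function algorithm reproduces the migrations of the optimum.

Our tools are classical. Lemma 2 is Topkis's lattice argument [4]. Lemma 3 is the folklore fact that greedy movement is optimal for chasing intervals on a line, the one-dimensional case of convex body chasing [5]. Inequality (6) says that the work function at $x_t$ is attained by serving slot $t$ at $x_t$, a familiar condition for metrical task systems [6]. Our tight instance has a loaded phase followed by an idle phase, as in [1], and its V-shaped costs are of the kind used in the lower bounds of [2]. Everything we use is proved below.

Other algorithms achieve better ratios. Bansal et al. [7] give a 2-competitive algorithm, which is optimal [2], [8], as well as a memoryless 3-competitive one. Their analyses do not bound the cost of LCP($w$).

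## VI. Extensions

The proof of (4) uses only that the horizon $\tau$ chosen at time $t$ satisfies $t\le\tau\le T$. The window may therefore vary with time. In particular, it may be cut off at $T-1$ for all $t<T$, so that the algorithm is never warned of the end.

Problem (3) can lack a greatest solution, for example when $\tau=1$ and $g_1$ is constant. If the $g_t$ are lower semicontinuous, the algorithm and (4) extend to such instances. Let $u_t^M$ be entry $t$ of the greatest solution of $P_\tau(M)$. By Appendix A, it exists, is non-decreasing in $M$, and equals $u_t$ for large $M$ whenever $U^\tau$ exists. So define $u_t=\lim_{M\to\infty}u_t^M\in[0,\infty]$.

For $M\ge\max_t x_t^*$, the proof of (4) applies unchanged to the lazy schedule $X^M$ for the intervals $[\ell_t,u_t^M]$, because it uses $U^\tau$ only as the greatest solution of $P_\tau(M)$. Induction on $t$ gives $x_t^M\to x_t$. Since the cost is lower semicontinuous, (4) holds for $X$.

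## VII. Summary and concluding remarks

Staying in the intervals limits a schedule's total cost to the optimum plus twice its own switching cost. Laziness makes that switching cost as small as the intervals allow, and the optimum is one of the competing schedules. These facts account for the factor 3, and one loaded phase followed by one idle phase shows that it cannot be lowered for LCP($w$).

## Appendix A: Analysis of the offline optimal solution

Write $\vee$ and $\wedge$ for the entrywise maximum and minimum. All optimal values below are finite, since each $g_t$ is non-negative and finite somewhere.

**Lemma 2.** *If $z\le z'$, $Y$ solves $P_\tau(z)$ and $Y'$ solves $P_\tau(z')$, then $Y\vee Y'$ solves $P_\tau(z')$. Hence $Y\le Y'$ if $Y'$ is the greatest solution.*

*Proof:* For all $a,b,a',b'$,
$$d(a\wedge a',b\wedge b')+d(a\vee a',b\vee b')\le d(a,b)+d(a',b'). \tag{5}$$
To see this, assume by symmetry that $a\le a'$. If $b\le b'$, the two sides agree. Otherwise $b'-a$ and $b-a'$ lie between $b'-a'$ and $b-a$ and have the same sum, so (5) follows from convexity of $(\cdot)^+$.

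Append $z$ to $Y$ and $z'$ to $Y'$, and replace this pair of vectors by their minimum and maximum. The new vectors still end at $z$ and $z'$. Their combined operating cost is unchanged, and by (5) their combined switching cost has not increased. Neither can beat the optimum for its endpoint, so both are optimal. ∎

*Proof of Lemma 1:* We identify each of the three vectors as the greatest solution of some $P_\tau(z)$.

- Problem (2) is $P_\tau(0)$.
- Put $x^*_{T+1}=0$. A vector solves $P_\tau(x_{\tau+1}^*)$ exactly when appending $x_{\tau+1}^*,\dots,x_T^*$ to it gives a solution of (1). The greatest solution is therefore $(x_1^*,\dots,x_\tau^*)$.
- Total ascent minus total descent equals $y_\tau$, so $C_\tau(Y)=D_\tau(Y)+\beta y_\tau$. The objective of $P_\tau(M)$ is thus $D_\tau(Y)+\beta\max(y_\tau,M)$. The solutions of (3) form a non-empty bounded set, so for all large $M$ they are exactly the solutions of $P_\tau(M)$.

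Now apply Lemma 2 to the endpoints $0\le x_{\tau+1}^*\le M$. ∎

*Remark (existence).* Suppose the $g_t$ are lower semicontinuous. Since $C_\tau(Y)\ge\beta\max_{t\le\tau}y_t$, the solutions of $P_\tau(z)$ form a non-empty compact set. By Lemma 2 this set is closed under $\vee$, so a solution with the largest sum of entries is the greatest. This covers (1) and (2). If also each $g_t(x)\to\infty$ as $x\to\infty$, the solution set of (3) is non-empty and bounded. It then equals that of $P_\tau(M)$ for large $M$, and so has a greatest element.

## Appendix B: Analysis of lazy capacity provisioning

We treat the switching cost first, then the operating cost, and finally tightness.

**Lemma 3.** *The schedule $X$ of LCP($w$) satisfies $cost_s(X)\le cost_s(X^*)$.*

*Proof:* The point $x_t$ is the projection of $x_{t-1}$ onto an interval containing $x_t^*$, so it lies between $x_{t-1}$ and $x_t^*$. Hence
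$$d(x_{t-1},x_t)+d(x_t,x_t^*)=d(x_{t-1},x_t^*)\le d(x_{t-1},x_{t-1}^*)+d(x_{t-1}^*,x_t^*).$$
Sum over $t$. The terms $d(x_t,x_t^*)$ telescope, and they vanish at $t=0$ and $t=T$. ∎

**Lemma 4.** *Every schedule $X$ with $x_t\in[\ell_t,u_t]$ for $1\le t\le T$ satisfies*
$$cost_o(X)\le cost(X^*)+cost_s(X).$$

*Proof:* Let $v_t=\inf\{C_t(Y):y_t=x_t\}$. Then $v_0=0$, and $v_T=cost(X^*)$ because $x_T=0$. We claim that
$$v_t\le C_t(Y)+d(y_t,x_t)\qquad\text{for every }Y. \tag{6}$$

This is trivial if $t=0$ or $C_t(Y)=\infty$. Otherwise, let $\tau$ be the horizon used at time $t$. Take $E=U^\tau$ if $y_t\le x_t$, and $E=L^\tau$ if $y_t>x_t$. Then $x_t=(1-\theta)y_t+\theta e_t$ for some $\theta\in[0,1]$.

By the proof of Lemma 1, $E$ solves some $P_\tau(z)$; put $e_{\tau+1}=z$. Overwriting the first $t$ entries of $E$ with those of $Y$ cannot improve it, so
$$C_t(E)\le C_t(Y)+d(y_t,e_{t+1})-d(e_t,e_{t+1})\le C_t(Y)+d(y_t,e_t).$$
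The combination $(1-\theta)Y+\theta E$, taken over the first $t$ entries, ends at $x_t$. Since $C_t$ is convex,
$$v_t\le(1-\theta)C_t(Y)+\theta C_t(E)\le C_t(Y)+\theta\,d(y_t,e_t)=C_t(Y)+d(y_t,x_t).$$
This proves (6).

Now let $0\le t<T$, and let $Y$ have $y_{t+1}=x_{t+1}$. In (6), bound $d(y_t,x_t)$ by $d(y_t,x_{t+1})+d(x_{t+1},x_t)$, and add $g_{t+1}(x_{t+1})$ to both sides. The right side becomes $C_{t+1}(Y)+d(x_{t+1},x_t)$. Taking the infimum over $Y$ gives
$$v_t+g_{t+1}(x_{t+1})\le v_{t+1}+d(x_{t+1},x_t).$$
All terms are finite, by backward induction from $v_T$. Summing over $t$,
$$cost_o(X)\le cost(X^*)+\sum_{t=0}^{T-1}d(x_{t+1},x_t).$$
Because $x_0=x_T=0$, total descent equals total ascent, so the last sum is $cost_s(X)$. ∎

*Proof of the upper bound in Theorem 1:* By Lemma 4 and then Lemma 3,
$$cost(X)\le cost(X^*)+2\,cost_s(X)\le cost(X^*)+2\,cost_s(X^*)\le3\,cost(X^*).\qquad∎$$

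The rest of Theorem 1 follows from the next lemma by taking $n>(2w+2)/\epsilon$.

**Lemma 5.** *For each integer $n\ge w+2$, there is an instance of the form in Section II-B with $cost(X^*)=n$ on which LCP($w$) pays at least $3n-2w-2$.*

*Proof:* Take $\beta=n$ and $T=2n+1$. Let $f(z)=|1-nz|$ on $[0,1]$ and $f(z)=\infty$ for $z>1$. Let $\lambda_t=1/n$ for $t\le n$ and $\lambda_t=0$ afterwards. Then:

- for $t\le n$, $g_t(x)=|x-1|$ if $x\ge1/n$, and $g_t(x)=\infty$ otherwise;
- for $n<t\le2n$, $g_t(x)=x$.

All greatest solutions exist, by the remark in Appendix A. For a vector $Y$ of length $\tau$, let $p$ be its largest entry among the slots $t\le\min(\tau,n)$. Each of these slots costs at least $1-p$, and climbing to $p$ costs at least $np$. Therefore
$$C_\tau(Y)\ge\min(\tau,n)\,(1-p)+np. \tag{7}$$

*The algorithm turns on late.* For $\tau<n$, the right side of (7) is strictly increasing in $p$. Finite cost requires every entry to be at least $1/n$, and the constant vector $1/n$ gives equality in (7). It is therefore the only solution of (2). Hence $x_t=\ell_t=1/n$ for $1\le t<n-w$. The operating cost of these slots is
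$$(n-w-1)(1-1/n)\ge n-w-2.$$

*It does turn on.* For $\tau\ge n$, (7) reads $C_\tau(Y)\ge n$. The vector equal to $1$ in the first $n$ slots and $0$ afterwards attains this bound. Taking $\tau=T$ gives $cost(X^*)=n$. Taking $\tau=n+w$ gives $x_n\ge\ell_n\ge1$, since $L^\tau$ is the greatest solution. Thus $cost_s(X)\ge n$.

*It turns off late.* For $n<\tau\le2n$, let $q$ be the smallest entry of $Y$ after slot $n$. Counting the first $n$ slots, the descent from $p$ to $q$, and the remaining slots,
$$D_\tau(Y)\ge n(1-p)^++n(p-q)^++(\tau-n)q\ge\tau-n.$$
The last step uses $n\ge\tau-n$ and $(1-p)^++(p-q)^++q\ge1$. The constant vector $1$ attains this bound, so $u_t\ge1$ for $n<t\le2n-w$. Since $x_n\ge1$ and $x_t\ge\min(x_{t-1},u_t)$, we have $x_t\ge1$ in all these slots. Their operating cost is at least $n-w$.

The three contributions add up to at least $3n-2w-2$. ∎
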